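# Bilevel road pricing: an elementary proof of the optimality conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** Dempe and Zemkoho obtained Karush-Kuhn-Tucker (KKT) type conditions for the bilevel road pricing problem with continuously differentiable objectives and bounds on the tolls, at local solutions where the problem is partially calm. We give a short, self-contained proof of their theorem under the same assumptions. Flows and tolls are varied one at a time. Shifting flow between two routes gives formulas for the flow multipliers, and moving the tolls along a single ray gives the toll equation. No generalized derivative, sensitivity theorem or theorem of the alternative is invoked. The argument needs less than partial calmness. Combined with Hoffman's error bound, it therefore closes a gap in the original treatment of networks without congestion. We also give a short proof of the conditions for origin-destination (O-D) matrix estimation, under the original convexity and partial calmness assumptions.

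**Keywords** Bilevel programming · Road pricing · Optimal value function · Partial calmness · Optimality conditions · O-D matrix estimation

## 1 Introduction

This paper is about the main theorem of Dempe and Zemkoho (2012, Theorem 3.1), which gives necessary optimality conditions for bilevel road pricing. Its statement involves only ordinary gradients, whereas its proof relies on generalized differentiation. Our aim is to prove the full statement from the mean value theorem and compactness. We first recall the model and then discuss the existing proofs.

A network has a set $\mathcal A$ of $\alpha$ links, a set $\mathcal W$ of $\omega$ O-D pairs and a set $\mathcal P$ of $\pi$ routes. The routes joining the pair $w$ form a nonempty set $\mathcal P_w$. Since a route has one origin and one destination, these sets partition $\mathcal P$. Let $\Lambda$ be the O-D-route incidence matrix and $\Delta$ the link-route incidence matrix. For a demand $d$ and route capacities $c\in\mathbb R^\pi_+$, the feasible route flows and link flows form the compact sets

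$$Q=\{q\in\mathbb R^\pi \mid 0\le q\le c,\ \Lambda q=d\},\qquad V=\Delta Q. \tag{1.1}$$

Given tolls $\tau\in\mathbb R^\alpha$ and continuous link costs $t_a$, the users solve the traffic assignment problem

$$\text{minimize}\quad f(v,\tau)=\sum_{a\in\mathcal A}\int_0^{v_a}t_a(\sigma,\tau)\,d\sigma\quad\text{subject to}\quad v\in V. \tag{1.2}$$

Its solution set is denoted by $S(\tau)$. The road authority, whose admissible tolls form a set $\Gamma$, solves

$$\text{minimize}\quad F(v,\tau)\quad\text{subject to}\quad \tau\in\Gamma,\ v\in S(\tau). \tag{1.3}$$

Throughout, $F$ and $f$ are continuously differentiable. Problem (1.2) need not be convex or have a unique solution. Two established approaches lead to optimality conditions for (1.3).

*The subdifferential approach* goes back to Ye and Zhu (1995) and was developed by Dempe et al. (2007) and Mordukhovich et al. (2012), among others. See Bai et al. (2026, Sect. 1.2) for a recent review and Luo (2026) for a variant with tangential subdifferentials. Dempe and Zemkoho (2012) follow this approach. They use the Lipschitz continuity of the optimal value function, an estimate of its limiting subdifferential, a nonsmooth Fermat rule, a sum rule and a symmetry property of the convexified subdifferential. They also need normal cone formulas for polyhedra and their linear images, and Carathéodory's theorem.

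*The minimax approach* is the simplest alternative known to us. Since $V$ does not depend on $\tau$, the penalized problem of Sect. 2 is a minimax problem. One can thus quote a multiplier rule from that theory; see John (1948), Dem'yanov and Malozemov (1971), Schmitendorf (1979) and Zemkoho (2012). Such a rule contains the whole difficulty. Its usual derivation for our problem takes four general results: the directional derivative formula of Danskin (1967), a separation theorem, Farkas' lemma for the linear constraints, and Carathéodory's theorem.

Our proof is closest to the minimax approach, and it saves work by treating flows and tolls separately. With the tolls fixed, the problem is smooth and its multipliers can be written down, so Farkas' lemma disappears. With the flows fixed, the only constraints are bounds, and the shortest residual of the desired equation provides a feasible direction. One inequality along that direction shows that the residual is zero. This replaces Danskin's formula and the separation theorem, and we never establish even the continuity of the optimal value function. Carathéodory's theorem remains, because the statement counts $\alpha+1$ points, and its short proof is included.

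The individual devices are classical. Shifting flow between two routes is the argument behind Gibbs' lemma (see Danskin 1967) and the equilibration of Dafermos and Sparrow (1969). The shortest vector is the steepest descent construction of minimax theory (Dem'yanov and Malozemov 1971). Following lower level solutions along a ray is one half of Danskin's argument. Our contribution is to arrange them into a direct proof, and to draw a consequence from the weaker hypothesis that this proof uses.

Section 2 isolates that hypothesis, Sect. 3 proves the optimality conditions, and Sect. 4 treats O-D matrix estimation.

## 2 The optimal value function and its penalization

With $\varphi(\tau):=\min\{f(v,\tau)\mid v\in V\}$, problem (1.3) reads

$$\text{minimize}\quad F(v,\tau)\quad\text{subject to}\quad f(v,\tau)\le\varphi(\tau),\ v\in V,\ \tau\in\Gamma. \tag{2.1}$$

For $\mu>0$, put

$$\Phi_\mu(v,\tau):=F(v,\tau)+\mu\big(f(v,\tau)-\varphi(\tau)\big).$$

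The following notion is due to Ye and Zhu (1995). We state it in the penalty form used by Dempe and Zemkoho (2012).

**Definition 2.1** (Partial calmness) Problem (2.1) is *partially calm* at a local optimal solution $(\bar v,\bar\tau)$ if, for some $\mu>0$, this point is a local minimizer of $\Phi_\mu$ on $V\times\Gamma$.

We use only two immediate consequences of this property:

$$\bar v\ \text{ is a local minimizer of }\ \Phi_\mu(\cdot,\bar\tau)\ \text{ on } V, \tag{2.2}$$

$$\bar\tau\ \text{ is a local minimizer of }\ \Phi_\mu(\bar v,\cdot)\ \text{ on } \Gamma. \tag{2.3}$$

We also recall Carathéodory's theorem: *each point of the convex hull $\operatorname{co}X$ of a set $X\subseteq\mathbb R^\alpha$ is a convex combination of $\alpha+1$ points of $X$*, repetitions being allowed. Indeed, if a convex combination $\sum\eta_sx_s$ has more than $\alpha+1$ terms, there is $\beta\ne0$ with $\sum\beta_s=0$ and $\sum\beta_sx_s=0$. Replacing $\eta$ by $\eta-\varepsilon\beta$, with the largest $\varepsilon$ that keeps the weights nonnegative, removes a term. It follows that $\operatorname{co}X$ is compact when $X$ is, being a continuous image of the product of a simplex and $X^{\alpha+1}$.

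## 3 Optimality conditions

Let $\Gamma=\{\tau\in\mathbb R^\alpha\mid\varsigma\le\tau\le\kappa\}$, where we also allow infinite bounds. For $\bar\tau\in\Gamma$ and $\bar q\in Q$, the active bounds are indexed by

$$\mathcal A^\varsigma=\{a\mid\bar\tau_a=\varsigma_a\},\qquad \mathcal A^\kappa=\{a\mid\bar\tau_a=\kappa_a\},$$

$$\mathcal P^o=\{r\mid\bar q_r=0\},\qquad \mathcal P^c=\{r\mid\bar q_r=c_r\}.$$

The unit vectors of $\mathbb R^\alpha$ and $\mathbb R^\pi$ are written $e^a$ and $e^r$, and $x^+:=\max\{x,0\}$. By a *flow multiplier at $\bar q$* we mean a triple $\lambda=(\lambda^o,\lambda^c,\lambda^\omega)$ with $(\lambda^o_r)_{r\in\mathcal P^o}\ge0$, $(\lambda^c_r)_{r\in\mathcal P^c}\ge0$ and $\lambda^\omega=(\lambda_w)\in\mathbb R^\omega$. For such a triple we set

$$M(\lambda):=\sum_{r\in\mathcal P^o}\lambda^o_re^r-\sum_{r\in\mathcal P^c}\lambda^c_re^r-\Lambda^\top\lambda^\omega .$$

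**Lemma 3.1** (Explicit flow multipliers) *Let $\bar v$ be a local minimizer on $V$ of a differentiable function $h$, and let $\bar q\in Q$ satisfy $\Delta\bar q=\bar v$. Then $\Delta^\top\nabla h(\bar v)=M(\lambda)$ for some flow multiplier $\lambda$ at $\bar q$.*

*Proof* Put $b=\Delta^\top\nabla h(\bar v)$. If $p,r\in\mathcal P_w$ satisfy $\bar q_p>0$ and $\bar q_r<c_r$, then $\bar q+\varepsilon(e^r-e^p)\in Q$ for small $\varepsilon>0$. Local minimality then gives $b_p\le b_r$.

Let $\theta_w$ be the largest $b_p$ among the routes $p\in\mathcal P_w$ with $\bar q_p>0$. If there is no such route, let $\theta_w=\min_{p\in\mathcal P_w}b_p$. For $r\in\mathcal P_w$, the inequality $b_r>\theta_w$ forces $\bar q_r=0$ by definition, and $b_r<\theta_w$ forces $\bar q_r=c_r$ by the first paragraph. Hence we can take

$$\lambda_w=-\theta_w,\qquad \lambda^o_r=(b_r-\theta_w)^+,\qquad \lambda^c_r=(\theta_w-b_r)^+. \qquad\square$$

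**Theorem 3.1** (The Dempe-Zemkoho optimality conditions) *Let $(\bar v,\bar\tau)$ be a local optimal solution of (2.1) at which the problem is partially calm with parameter $\mu>0$, or more generally any feasible point satisfying (2.2) and (2.3) for some $\mu>0$. Let $\bar q$ be any route flow with*

$$0\le\bar q\le c,\qquad\Lambda\bar q=d,\qquad\Delta\bar q=\bar v. \tag{3.1}$$

*Then there are a flow multiplier $\lambda$ at $\bar q$, numbers $\lambda^\varsigma_a,\lambda^\kappa_a\ge0$, and $v_s\in S(\bar\tau)$, $\eta_s\ge0$ $(s=1,\dots,\alpha+1)$ with $\sum_s\eta_s=1$, such that*

$$\nabla_\tau F(\bar v,\bar\tau)+\mu\nabla_\tau f(\bar v,\bar\tau)-\mu\sum_{s=1}^{\alpha+1}\eta_s\nabla_\tau f(v_s,\bar\tau)=\sum_{a\in\mathcal A^\varsigma}\lambda^\varsigma_ae^a-\sum_{a\in\mathcal A^\kappa}\lambda^\kappa_ae^a, \tag{3.2}$$

$$\Delta^\top\big(\nabla_vF(\bar v,\bar\tau)+\mu\,t(\bar v,\bar\tau)\big)=M(\lambda). \tag{3.3}$$

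A flow satisfying (3.1) exists because $\bar v\in V$. Together with the sign requirements, (3.1)–(3.3) are conditions (3.8)–(3.11) of Dempe and Zemkoho (2012). There the vector $\nabla_\tau f$ is denoted by $\nabla_\tau t$, and the upper limit $\alpha+1$ of the sum in (3.2) is misprinted as $n+1$.

*Proof* The function $h=\Phi_\mu(\cdot,\bar\tau)$ is differentiable and $\nabla_vf=t$. Thus (2.2) and Lemma 3.1 give (3.3).

To prove (3.2), put

$$\psi(u,\tau):=F(\bar v,\tau)+\mu f(\bar v,\tau)-\mu f(u,\tau).$$

For $u\in V$ we have $\psi(u,\tau)\le\Phi_\mu(\bar v,\tau)$, with equality if $u\in S(\tau)$. Consider the set of residuals

$$R:=\operatorname{co}\{\nabla_\tau\psi(u,\bar\tau)\mid u\in S(\bar\tau)\}+\Big\{\sum_{a\in\mathcal A^\kappa}\lambda^\kappa_ae^a-\sum_{a\in\mathcal A^\varsigma}\lambda^\varsigma_ae^a\ \Big|\ \lambda^\varsigma,\lambda^\kappa\ge0\Big\}.$$

By Carathéodory's theorem, it suffices to show that $0\in R$.

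The first summand is nonempty and compact, since $S(\bar\tau)$ is. The second is a product of closed intervals. Hence the convex set $R$ is closed and has an element $z$ of least Euclidean norm. For $y\in R$, the function $\varepsilon\mapsto\|z+\varepsilon(y-z)\|^2$ attains its minimum over $[0,1]$ at $0$, so

$$z^\top y\ge\|z\|^2\qquad\text{for all }y\in R. \tag{3.4}$$

Taking $y=z-e^a$ gives $z_a\le0$ for $a\in\mathcal A^\varsigma$. Taking $y=z+e^a$ gives $z_a\ge0$ for $a\in\mathcal A^\kappa$. Therefore $\tau_k:=\bar\tau-z/k$ lies in $\Gamma$ for large $k$.

Choose $u_k\in S(\tau_k)$. By (2.3), for large $k$,

$$\psi(u_k,\tau_k)=\Phi_\mu(\bar v,\tau_k)\ge\Phi_\mu(\bar v,\bar\tau)\ge\psi(u_k,\bar\tau).$$

By the mean value theorem, $z^\top\nabla_\tau\psi(u_k,\xi_k)\le0$ for some $\xi_k$ on the segment from $\bar\tau$ to $\tau_k$. Along a subsequence, $u_k\to u\in V$. Passing to the limit in $f(u_k,\tau_k)\le f(v,\tau_k)$, for each $v\in V$, shows that $u\in S(\bar\tau)$. So $\nabla_\tau\psi(u,\bar\tau)\in R$, and (3.4) and the continuity of $\nabla_\tau\psi$ give

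$$\|z\|^2\le z^\top\nabla_\tau\psi(u,\bar\tau)\le0 .$$

Thus $0=z\in R$. $\square$

This completes the proof of the main theorem. The rest of the paper derives the other optimality conditions of Dempe and Zemkoho (2012), beginning with their Corollary 3.1.

**Corollary 3.1** (The case of a unique optimal link flow) *If, in addition to the assumptions of Theorem 3.1, $S(\bar\tau)=\{\bar v\}$, then the left-hand side of (3.2) equals $\nabla_\tau F(\bar v,\bar\tau)$.*

*Proof* Every $v_s$ equals $\bar v$. $\square$

Their Theorem 3.2 concerns networks without congestion, where $f(v,\tau)=v^\top\tau$, and takes $\Gamma=\mathbb R^\alpha$. Its proof relies on the assertion that partial calmness is automatic when the lower level problem is linear in $v$ (Dempe and Zemkoho 2013, Theorem 4.2). Mehlitz et al. (2021) refuted that assertion, leaving open the case of an affinely perturbed lower level objective with a polyhedral upper level feasible set. The next example shows that partial calmness can fail in this case too. Its upper level objective is continuously differentiable, though not twice differentiable.

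**Example 3.1** (Failure of partial calmness without congestion) Take two parallel links, $d=1$, $c=(1,1)$, $\Gamma=\mathbb R^2$ and $f(v,\tau)=v^\top\tau$. Write $x=\tau_1-\tau_2$ and $y=v_1$, and let

$$F=-\frac{xy}{(x^2+y^2)^{1/4}},\qquad\text{with } F=0\ \text{ at } x=y=0.$$

As a function of $(x,y)$, this is smooth away from the origin and positively homogeneous of degree $3/2$, hence continuously differentiable. On $V\times\Gamma$ we have $f-\varphi=xy-\min\{x,0\}$. Feasible points of (2.1) thus satisfy $xy\le0$ and $F\ge0$, so $\bar v=(0,1)$, $\bar\tau=(1,1)$ is optimal with value $0$. However, at $x=y=\varepsilon>0$,

$$\Phi_\mu=\varepsilon^2\big(\mu-(2\varepsilon^2)^{-1/4}\big).$$

For every $\mu$, this is negative when $\varepsilon$ is small.

The optimality conditions are nevertheless correct, because (2.2) and (2.3) do hold automatically. We show this by the standard exact penalty argument (Clarke 1983, Proposition 2.4.3) and the error bound of Hoffman (1952): *if $Z=\{x\mid Ax\le b\}$ is nonempty, there is $H>0$ such that $\operatorname{dist}(x,Z)\le H\max_i(A_ix-b_i)^+$ for all $x$.*

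**Theorem 3.2** (Networks without congestion) *Let $f(v,\tau)=v^\top\tau$ and let $(\bar v,\bar\tau)$ be a local optimal solution of (2.1). Then (2.2) and (2.3) hold for all large $\mu$. For each such $\mu$ and each $\bar q$ satisfying (3.1), there are $\tilde v\in S(\bar\tau)$, numbers $\lambda^\varsigma_a,\lambda^\kappa_a\ge0$ and a flow multiplier $\lambda$ at $\bar q$ with*

$$\nabla_\tau F(\bar v,\bar\tau)+\mu(\bar v-\tilde v)=\sum_{a\in\mathcal A^\varsigma}\lambda^\varsigma_ae^a-\sum_{a\in\mathcal A^\kappa}\lambda^\kappa_ae^a, \tag{3.5}$$

$$\Delta^\top\big(\nabla_vF(\bar v,\bar\tau)+\mu\bar\tau\big)=M(\lambda). \tag{3.6}$$

*If $\Gamma=\mathbb R^\alpha$, the right-hand side of (3.5) is zero.*

*Proof* Let $u_1,\dots,u_m$ be the vertices of the polytope $V$. Then $\gamma:=f-\varphi=\max_j\tau^\top(v-u_j)$. Fix either $\tau=\bar\tau$ or $v=\bar v$. Call the other variable $x$, its value at the solution $\bar x$, and its domain $X$, which is $V$ or $\Gamma$.

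On the polyhedron $X$, the function $\gamma$ is nonnegative and is a maximum of finitely many affine functions of $x$. The point $\bar x$ locally minimizes $F$ on $Z=\{x\in X\mid\gamma(x)\le0\}$. For $x\in X$, let $x'$ be a nearest point of $Z$. Then $\|x'-\bar x\|\le2\|x-\bar x\|$, and $\|x-x'\|\le H\gamma(x)$ by Hoffman's bound. With a local Lipschitz constant $L$ of $F$, we get

$$F(x)+LH\gamma(x)\ge F(x')\ge F(\bar x)\qquad\text{for }x\in X\text{ near }\bar x.$$

Since $\gamma(\bar x)=0$, both (2.2) and (2.3) hold for large $\mu$. Now apply Theorem 3.1 and put $\tilde v=\sum_s\eta_sv_s$, which lies in the convex set $S(\bar\tau)$. $\square$

## 4 Estimation of the O-D matrix

Here the leader chooses the demand. We write $Q(d)$ and $V(d)$ for the sets in (1.1). The functions $F$ and $f$ are now continuously differentiable functions of $(d,v)$, and $\varphi(d):=\min\{f(d,v)\mid v\in V(d)\}$. The problem is

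$$\text{minimize}\quad F(d,v)\quad\text{subject to}\quad f(d,v)\le\varphi(d),\ d\in D,\ v\in V(d). \tag{4.1}$$

Partial calmness at a local solution means that, for some $\mu>0$, this point locally minimizes $F+\mu(f-\varphi)$ subject to $d\in D$ and $v\in V(d)$.

When $f$ is convex, Lemma 3.1 supplies an affine minorant of $\varphi$, and substituting it for $\varphi$ leaves a smooth problem on a box. This substitution is the idea behind upper subdifferential optimality conditions (Mordukhovich 2006, Sect. 5.1).

**Theorem 4.1** (Optimality conditions for demand adjustment) *Let $f$ be convex in $(d,v)$, and let $D=\mathbb R^\omega$ or $D=\mathbb R^\omega_+$. Let $(\bar d,\bar v)$ be a local optimal solution of (4.1) at which the problem is partially calm with parameter $\mu$. Then, for each $\bar q\in Q(\bar d)$ with $\Delta\bar q=\bar v$, there are flow multipliers $\lambda$ and $\tilde\lambda$ at $\bar q$ such that*

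$$\nabla_dF-\lambda^\omega+\mu\tilde\lambda^\omega=0, \tag{4.2}$$

$$\Delta^\top(\nabla_vF+\mu\nabla_vf)=M(\lambda), \tag{4.3}$$

$$\Delta^\top\nabla_vf=M(\tilde\lambda), \tag{4.4}$$

*where the gradients are evaluated at $(\bar d,\bar v)$.*

*Proof* Lemma 3.1 with $h=f(\bar d,\cdot)$ gives (4.4). Let $0\le q\le c$ and $d=\Lambda q$; note that $d\in D$. The signs of $\tilde\lambda^o$ and $\tilde\lambda^c$ imply

$$M(\tilde\lambda)^\top(q-\bar q)\ge-(\tilde\lambda^\omega)^\top(d-\bar d).$$

By (4.4) and the gradient inequality for $f$,

$$f(d,\Delta q)\ge\ell(d):=f(\bar d,\bar v)+(\nabla_df-\tilde\lambda^\omega)^\top(d-\bar d).$$

Hence $\varphi(d)\ge\ell(d)$ whenever $Q(d)\neq\emptyset$, with equality at $\bar d$. By partial calmness, $\bar q$ therefore locally minimizes

$$G(q):=(F+\mu f)(\Lambda q,\Delta q)-\mu\,\ell(\Lambda q)$$

on the box $0\le q\le c$. Define $\lambda^\omega$ by (4.2). Then

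$$g:=\nabla G(\bar q)=\Lambda^\top\lambda^\omega+\Delta^\top(\nabla_vF+\mu\nabla_vf).$$

A component $g_r$ can be positive only if $\bar q_r=0$, and negative only if $\bar q_r=c_r$. So (4.3) holds with $\lambda^o_r=g_r^+$ and $\lambda^c_r=(-g_r)^+$. $\square$

This gives Theorems 4.1 and 4.2 of Dempe and Zemkoho (2012), with $\tilde q=\bar q$ and $\tilde v=\bar v$ in their notation. For $D=\mathbb R^\omega_+$, they assert that the left-hand side of (4.2) is nonnegative and orthogonal to $\bar d$. Both properties hold here, since it vanishes.

## 5 Final remarks

The proof of Theorem 3.1 does not use the integral form of $f$. It applies to any continuously differentiable $f$, with $t$ read as $\nabla_vf$. It does use the shape of the constraints: the tolls lie in a box, and each route appears in exactly one demand equation. We make no claim about nonsmooth objectives or general bilevel constraints, for which the subdifferential approach was designed.

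Example 3.1 and Theorem 3.2 show that conditions (2.2) and (2.3) together are strictly weaker than partial calmness. To justify the optimality conditions for a given network, it is enough to check that the penalty is exact in the flows and in the tolls separately.
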